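Claude

*Autonomous unpublished manuscript*

*Mathematics*

# On the Exact Smoothness Threshold in Kernel Estimation of the Odds-Ratio

**ABSTRACT.** Two Bernoulli regression functions $p_1,p_2$ with values in $(0,1)$ are observed on a common equidistant grid, and their odds-ratio has Hölder smoothness $\beta>0$. We construct an undersmoothed kernel estimate of the odds-ratio which is jointly asymptotically normal at interior points, with the covariance known for the plug-in estimate, when $p_2$ is Hölder of order only $\beta/(4\beta+2)$. For $\beta=2$, the order $1/5$ thus replaces two bounded derivatives. At a point where $p_1\ne p_2$ this threshold is sharp in the local minimax sense: at the rate-optimal bandwidth, the least variance of a uniformly asymptotically normal estimate with prescribed kernel bias jumps there from the plug-in value to the matched-pair value. For local classes in which the modulus of continuity allowed for $p_2$ is rougher than $h^\beta$, we also find the exact asymptotic length of the shortest equal-tailed confidence interval of fixed length, above, below and at the threshold.

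**Key words:** odds-ratio, Bernoulli regression function, kernel estimate, limit distribution, minimax confidence interval.

Consider the grid $t_j=(2j-1)/(2n)$, $j=1,\dots,n$, and independent Bernoulli variables $Y_j^{(i)}$ with $\mathsf P\{Y_j^{(i)}=1\}=p_i(t_j)$, $i=1,2$. We estimate the odds-ratio
$$\theta(x)=\frac{p_1(x)(1-p_2(x))}{(1-p_1(x))p_2(x)} .$$
For numbers $\pi_1,\pi_2\in(0,1)$ with odds-ratio $\theta_0$, put
$$v_i=\pi_i(1-\pi_i),\quad v=v_1+v_2,\quad \kappa=\theta_0(\pi_1-\pi_2),\quad B=\theta_0^2\Big(\frac1{v_1}+\frac1{v_2}\Big),\quad G=\frac{\kappa^2}{v_1v_2}.$$
When $\pi_i=p_i(x)$ we write $B(x)$ and $G(x)$.

In [1], kernel estimates of $p_1,p_2$ with kernel $K$ and bandwidth $b_n$ are substituted into $\theta$. The main result there (Theorem 2) is that the errors at distinct points, multiplied by $\sqrt{nb_n}$, are asymptotically independent and normal with variances $B(x)\int K^2$. It assumes that $p_1'',p_2''$ are bounded, $nb_n\to\infty$ and $nb_n^5\to0$. Related kernel estimates are studied in [2, 3]. For a random design, the error bound for the orthogonal estimates of [4] involves the squared error of estimating $p_i$. With the usual rate for Hölder order $a$, this term is $o(n^{-2/5})$ only if $a>1/3$.

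Theorem 1 below obtains the limit law of [1] with the order $1/5$, provided that $\theta''$ is bounded. Theorems 2 and 3 give matching bounds for all estimates, including the exact constant at the critical order.

For the difference $p_1-p_2$ under a random design, the same critical order $\beta/(4\beta+2)$ marks a change of the minimax *rate* [5], while on a common grid the rate does not change [6]. In our problem the *constant* changes. The two extreme variances are classical: $B$ belongs to one large $2\times2$ table, and $B+G$ to matched pairs. See [7] for the efficiency of conditioning in mixture models and [8] for the information lost by conditioning. The ratio $(B+G)/B=1+(\pi_1-\pi_2)^2/v$ is unbounded.

Our estimate is a local polynomial version of the Mantel–Haenszel equation ([9]; see [10, 11] for sparse tables and regression models). Fix $\beta>0$ and put
$$r=\lceil\beta\rceil-1,\qquad \alpha=\frac{\beta}{4\beta+2},\qquad N=nb_n .$$
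Let $\Sigma(\beta,L)$ be the class of functions with $|g^{(r)}(t)-g^{(r)}(t')|\le L|t-t'|^{\beta-r}$. Let $H_r(\tau)$ be the class of Riemann integrable functions $K$ which vanish outside $[-\tau,\tau]$ and satisfy $\int K=1$ and $\int u^kK(u)\,du=0$ for $1\le k\le r$. The kernels of [1] belong to $H_1(\tau)$. Put $K_0=K$, and for $1\le k\le r$ let $K_k$ be the Legendre polynomial of degree $k$ on $[-\tau,\tau]$.

Write $u_j=(t_j-x)/b_n$. Divide the indices with $|u_j|\le\tau$ into blocks $I_\nu$ of $m=m_n$ consecutive indices, discarding an incomplete last block. A bar denotes the average over a block. Put
$$R_\nu=\bar Y^{(1)}_\nu(1-\bar Y^{(2)}_\nu),\qquad S_\nu=(1-\bar Y^{(1)}_\nu)\bar Y^{(2)}_\nu,$$
and solve the linear system
$$\sum_\nu K_k(\bar u_\nu)\big[R_\nu-(\vartheta_0+\vartheta_1\bar u_\nu+\dots+\vartheta_r\bar u_\nu^r)S_\nu\big]=0,\qquad k=0,\dots,r. \tag{1}$$
The estimate is $\hat\theta_n(x)=\vartheta_0$. If the system is singular, we set $\hat\theta_n(x)=1$.

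We shall use the notation
$$\xi_j^{(i)}=Y_j^{(i)}-p_i(t_j),\qquad \xi_j=\xi_j^{(1)}+\xi_j^{(2)},\qquad \zeta_j=\theta_0\big(\xi_j^{(1)}/v_1-\xi_j^{(2)}/v_2\big),$$
$$\mu_n=\sqrt N\int K(u)[\theta(x+b_nu)-\theta(x)]\,du,\qquad \rho_n=\frac1{\sqrt N}\sum_\nu\sum_{j\in I_\nu}(p_2(t_j)-\bar p_{2\nu})^2 .$$

**Lemma 1.** *Let $x\in(0,1)$, $K\in H_r(\tau)$, $N\to\infty$, $Nb_n^{2\beta}=O(1)$ and $m^2=o(N)$. The functions $p_i$ may depend on $n$. Suppose that $\theta$ is uniformly bounded and belongs to $\Sigma(\beta,L)$ on a fixed neighbourhood of $x$, that $\sup_{|t-x|\le\tau b_n}|p_i(t)-\pi_i|\to0$, and that $\rho_n\to0$. Then*
$$\sqrt N(\hat\theta_n(x)-\theta(x))-\mu_n=\frac m{\sqrt N}\sum_\nu K(\bar u_\nu)\Big[\bar\zeta_\nu+\frac{\kappa}{v_1v_2}\bar\xi^{(1)}_\nu\bar\xi^{(2)}_\nu\Big]+o_P(1). \tag{2}$$
*The right side has a centred normal limit. Its variance is $B\int K^2$ if $m\to\infty$, and $(B+G)\int K^2$ if $m=1$.*

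**Proof.** Uniformly in $\nu$ we have $\mathsf ES_\nu\to S:=(1-\pi_1)\pi_2$, and $R_\nu,S_\nu$ have variances $O(1/m)$. Hence the matrix of (1), multiplied by $m/N$, converges in probability to $S\,(\int K_k(u)u^l\,du)_{k,l}$. This limit is triangular and invertible, with first row $(S,0,\dots,0)$.

Let $P_\nu$ be the value at $\bar t_\nu$ of the Taylor polynomial of $\theta$ at $x$ of degree $r$, and put
$$V_k=\frac m{\sqrt N}\sum_\nu K_k(\bar u_\nu)(R_\nu-P_\nu S_\nu).$$
We shall see that $V_k=O_P(1)$ for all $k$. It then follows from (1) that $\sqrt N(\hat\theta_n(x)-\theta(x))=V_0/S+o_P(1)$.

If pairs $(p_{1j},p_{2j})$ have a common odds-ratio $\theta$, then $p_{1j}-\theta p_{2j}+(\theta-1)p_{1j}p_{2j}=0$. Averaging over $j$ gives
$$\bar p_1(1-\bar p_2)-\theta(1-\bar p_1)\bar p_2=(1-\theta)\,\overline{(p_1-\bar p_1)(p_2-\bar p_2)}. \tag{3}$$
The function $\theta$ is uniformly Hölder of order $\beta\wedge1$. So we can give all pairs in $I_\nu$ the odds-ratio $\theta(\bar t_\nu)$ by changing each $p_1(t_j)$ by $O((m/n)^{\beta\wedge1})$. The changed values are a uniformly Lipschitz function of $p_2(t_j)$. By (3),
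$$\frac m{\sqrt N}\sum_\nu\big|\mathsf E(R_\nu-\theta(\bar t_\nu)S_\nu)\big|\le C\rho_n+C\sqrt N(m/n)^{\beta\wedge1}\to0 .$$
Indeed, $\sqrt N(m/n)^{\beta\wedge1}$ equals $\sqrt Nb_n^\beta(m/N)^\beta$ for $\beta\le1$, and $b_nm/\sqrt N$ for $\beta>1$.

The Taylor remainders of $\sqrt N\theta(x+b_nu)$ are bounded and equicontinuous on $[-\tau,\tau]$. Passing from sums to integrals, we obtain $\mathsf EV_k=O(1)$ and $\mathsf EV_0/S=\mu_n+o(1)$. Also $\operatorname{Var}V_k=O(1)$.

The centred part of $R_\nu-P_\nu S_\nu$ is
$$[1+(P_\nu-1)\bar p_{2\nu}]\bar\xi^{(1)}_\nu-[P_\nu-(P_\nu-1)\bar p_{1\nu}]\bar\xi^{(2)}_\nu+(P_\nu-1)\bar\xi^{(1)}_\nu\bar\xi^{(2)}_\nu .$$
After division by $S$, the three coefficients converge uniformly to $\theta_0/v_1$, $-\theta_0/v_2$ and $\kappa/(v_1v_2)$. This proves (2).

The terms of (2) are independent. The sum of their variances is $(B+G/m)\int K^2+o(1)$, and the sum of their fourth moments is $O(m/N)$. Lyapunov's theorem completes the proof. ∎

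**Theorem 1.** *Let $x_1,\dots,x_s\in(0,1)$ be distinct. Suppose that $0<p_i(x_l)<1$, that $p_2$ is continuous at each $x_l$, and that $\theta\in\Sigma(\beta,L)$ near each $x_l$. Let $K\in H_r(\tau)$, $nb_n\to\infty$ and $nb_n^{2\beta+1}\to0$.*

*(a) Suppose that near each $x_l$ the function $p_2$ is either Hölder of order $\alpha=\beta/(4\beta+2)$ or of bounded variation. Let $m\to\infty$ so slowly that $m^2=o(nb_n)$ and $m^{2\beta}nb_n^{2\beta+1}\to0$. Then*
$$\sqrt{nb_n}\,\big(\hat\theta_n(x_l)-\theta(x_l)\big)_{l\le s}\xrightarrow{d}\mathcal N\Big(0,\ \operatorname{diag}\big(B(x_l)\big)\int K^2\Big).$$

*(b) If $m=1$, the same holds with $B(x_l)+G(x_l)$ in place of $B(x_l)$, without the additional condition on $p_2$.*

**Proof.** In the Hölder case
$$\rho_n\le C\sqrt N(m/n)^{2\alpha}=C\big(m^{2\beta}nb_n^{2\beta+1}\big)^{1/(4\beta+2)}\to0.$$
In the case of bounded variation, the oscillations of $p_2$ over the blocks have a bounded sum, so $\rho_n\le Cm/\sqrt N\to0$. For $m=1$ we have $\rho_n=0$. Thus Lemma 1 applies at each $x_l$, and $\mu_n=O(\sqrt Nb_n^\beta)\to0$. For large $n$ the windows are disjoint, so the $s$ estimates are independent. ∎

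For $\beta=2$, part (a) covers all functions, kernels and bandwidths of [1, Theorem 2] at interior points. The change of estimate is necessary. To see this, take $\theta$ constant and different from 1, and $p_2(t)=\pi_2+|t-x|^{1/5}$ near $x$. Formula (3) with nonnegative kernel weights shows that the plug-in estimate has a systematic error of exact order $b_n^{2/5}$. For $b_n=n^{-1/4}$ its normalized error therefore diverges.

We now turn to optimality. An undersmoothed estimate can always be improved by enlarging its bandwidth, so from now on
$$b_n=n^{-1/(2\beta+1)},\qquad N^{-1/2}=b_n^\beta=n^{-2\alpha}.$$
Fix $x\in(0,1)$, $L>0$, $c_*>0$ and $\pi_1,\pi_2\in(c_*,1-c_*)$. Fix also $\varepsilon_n\to0$ with $n^\alpha\varepsilon_n\to\infty$. Let $\omega$ be a concave modulus of continuity such that, as $h\downarrow0$,
$$h^\beta=o(\omega(h)),\qquad \omega(h)/h^\alpha\to M\in[0,\infty]. \tag{4}$$
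Put $\eta=\log(p_2/(1-p_2))$. The class $\mathcal F_n$ consists of all pairs $(p_1,p_2)$ on $[0,1]$ with
$$c_*\le p_i\le1-c_*,\quad |p_i(x)-\pi_i|\le\varepsilon_n,\quad \theta\in\Sigma(\beta,L),\quad |\eta(t)-\eta(t')|\le\omega(|t-t'|).$$
Hölder orders above, at and below $\alpha$ correspond to $M=0$, $0<M<\infty$ and $M=\infty$. As usual in a local minimax problem, procedures may depend on the constants that define $\mathcal F_n$.

At the critical order, the fluctuations of $\eta$ between neighbouring grid points matter. We describe them as follows. Consider all random sequences $(e_j)_{j\in\mathbb Z}$ with strictly stationary increments and $|e_i-e_j|\le|i-j|^\alpha$. Let $\mathcal D$ be the set of their variograms
$$D=(D_k)_{k\ge1},\qquad D_k=\tfrac12\mathsf E(e_k-e_0)^2 .$$
The laws of the increments form a convex, weakly compact set. Hence $\mathcal D$ and $\mathcal U=\mathcal D-\mathcal D$ are convex and compact for coordinatewise convergence.

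For $s\in\mathbb R$, $\delta=(\delta_0,\delta_1,\dots)\in\ell^2$ and $M<\infty$ put
$$Q(s,\delta)=\frac{(s-\kappa\delta_0)^2}B+v_1v_2\delta_0^2+v^2\sum_{k\ge1}\delta_k^2,$$
$$J_M(s)=\inf\big\{Q(s,\delta):\ (\delta_0-\delta_k)_{k\ge1}\in M^2\mathcal U\big\}.$$
Put also $J_\infty(s)=s^2/(B+G)$.

The function $J_M$ is even, convex and nonincreasing in $M$, and $J_0(s)=s^2/B$. The difference $J_M(s)-s^2/B$ is concave, being an infimum of affine functions. Therefore $J_M$ is continuously differentiable.

The sum of the first two terms of $Q$ has minimum $J_\infty(s)$, attained at $\delta_0=\kappa_1s$, where $\kappa_1=\kappa/(v_1v_2(B+G))$. Independent symmetric variables $e_j=\pm\frac12$ have $D_k\equiv\frac14$. So $\delta=(\delta_0,0,0,\dots)$ is admissible whenever $|\delta_0|\le M^2/4$. Consequently
$$J_\infty\le J_M\le J_0,\qquad J_M(s)=J_\infty(s)\ \text{ if }\ 4|\kappa_1s|\le M^2. \tag{5}$$

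The sequences which define $J_M$ may be unbounded and have long memory. The next lemma replaces them by finite pieces that can be joined independently. For a finite matrix $\Delta$, write $\Delta_{j\cdot}=(\Delta_{jj},\Delta_{j,j+1},\dots)$, continued by zeros.

**Lemma 2.** *Let $0<M<\infty$, $s\in\mathbb R$ and $\epsilon>0$. There is $M'<M$ with the following property. For every large $m$ there are centred random vectors $f^+,f^-\in\mathbb R^m$ such that*
$$|f_i^\pm-f_j^\pm|\le M'|i-j|^\alpha,\qquad |f_j^\pm|\le\tfrac12M'\min(j,m+1-j)^\alpha, \tag{6}$$
*and $\Delta=\operatorname{Cov}f^+-\operatorname{Cov}f^-$ satisfies $m^{-1}\sum_jQ(s,\Delta_{j\cdot})\le J_M(s)+\epsilon$.*

**Proof.** Choose $\delta$ and sequences $e^\pm$ with $\delta_0-\delta_k=M^2(D_k^+-D_k^-)$ and $Q(s,\delta)<J_M(s)+\epsilon$.

Let $(A_\ell e)_j=\ell^{-1}\sum_{i=0}^{\ell-1}e_{j+i}$. For $e=e^\pm$, the sequence $e-A_\ell e$ is bounded by $\ell^\alpha$, and neighbouring terms of $A_\ell e$ differ by at most $\ell^{\alpha-1}$. Thus the increments of $e-A_\ell e$ at lag $k$ are at most
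$$k^\alpha\big(1+\min\{(k/\ell)^{1-\alpha},(\ell/k)^\alpha\}\big).$$
The sum of these minima over $\ell=2,4,8,\dots$ is at most a constant $C_\alpha$ independent of $k$. We therefore average over scales:
$$F=\frac1q\sum_{i=1}^q(\mathrm{Id}-A_{2^i}),\qquad h^\pm=\frac{M}{1+2C_\alpha/q}\,Fe^\pm .$$
The sequences $h^\pm$ are bounded and stationary. Their Hölder constant is at most $M(q+C_\alpha)/(q+2C_\alpha)<M$.

The coefficients $\varphi_i$ of the filter $F$ sum to zero. Hence $\mathsf E(Fe)_0(Fe)_k=-\sum_{i,l}\varphi_i\varphi_lD_{|k+l-i|}$, with $D_0=0$, and
$$\tilde\delta_k:=\mathsf Eh_0^+h_k^+-\mathsf Eh_0^-h_k^-=(1+2C_\alpha/q)^{-2}\sum_{i,l}\varphi_i\varphi_l\,\delta_{|k+l-i|}.$$
The Fourier multiplier of $F$ is bounded by 2 and tends to 1 almost everywhere as $q\to\infty$. So $\tilde\delta\to\delta$ in $\ell^2$, and we can fix $q$ with $Q(s,\tilde\delta)<J_M(s)+\epsilon$.

Finally, put $\chi_j=\min\{1,j/\ell,(m+1-j)/\ell\}$. Let $f^\pm$ be the vector $(\chi_jh_j^\pm)_{j=1}^m$ multiplied by one independent symmetric sign. We have $|\chi_i-\chi_j|\le(|i-j|/\ell)^\alpha$ and $\chi_j\le(\min(j,m+1-j)/\ell)^\alpha$. Since $h^\pm$ are bounded, a large fixed $\ell$ gives (6) with some $M'<M$ independent of $m$.

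Now $\Delta_{ij}=\chi_i\chi_j\tilde\delta_{|i-j|}$. Each row with $\chi_j=1$ contributes at most $Q(s,\tilde\delta)$. There are at most $2\ell$ other rows, and their contributions are bounded. It remains to take $m$ large. ∎

The next proof compares two mixtures with rough random nuisance functions. This device is familiar from lower bounds for rates [5, 12]. Here we compute the limiting distance between the mixtures exactly. As usual, $\Phi$ is the standard normal distribution function.

**Lemma 3.** *Let $g\in\Sigma(\beta,2L)$ on $\mathbb R$ have compact support, and let $d>(\int J_M(g(u))\,du)^{1/2}$. For large $n$ there are mixtures $\mathsf P_n^\pm$ of distributions from $\mathcal F_n$, all of whose components have the odds-ratio*
$$\theta^\pm(t)=\theta_0\pm\tfrac12N^{-1/2}g((t-x)/b_n),$$
*such that $\liminf[\mathsf P_n^-(E_n)+\mathsf P_n^+(E_n^c)]\ge2\Phi(-d/2)$ for any events $E_n$.*

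**Proof.** First let $0<M<\infty$. Approximate $g$ uniformly by a step function on an interval containing its support. Apply Lemma 2 to each of the finitely many values, with common $m$ and $M'<M$. Fill the indices corresponding to each interval of constancy with blocks of length $m$, and place independent copies of the corresponding vectors $f^\pm$ on these blocks. Every other index forms a block by itself, with $f_j^\pm=0$.

Write $g_j=g(u_j)$, $\Gamma^\pm_{jl}=\mathsf Ef_j^\pm f_l^\pm$ and $\Delta=\Gamma^+-\Gamma^-$. The function $\sqrt Q$ is a norm. So, by Minkowski's inequality, the step function and $\epsilon$ can be chosen so that
$$\limsup_n\frac1N\sum_jQ(g_j,\Delta_{j\cdot})<d^2. \tag{7}$$
For $M=\infty$, use this construction with a finite $M_1$ such that $J_{M_1}(g)=J_\infty(g)$, which exists by (5). For $M=0$, take $f^\pm=0$. Then (7) holds in all cases.

Put $y_j^\pm=\pm g_j/2-\kappa\Gamma_{jj}^\pm$ and
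$$\eta^\pm(t_j)=\log\frac{\pi_2}{1-\pi_2}+N^{-1/4}f_j^\pm+N^{-1/2}c_j^\pm,\qquad c_j^\pm=-(\tfrac12-\pi_2)\Gamma_{jj}^\pm-\frac{\theta_0y_j^\pm}{Bv_2}.$$

We check the modulus of continuity on the grid. If $M>0$, then (6) gives, uniformly in $k=|j-l|\ge1$,
$$|\eta^\pm(t_j)-\eta^\pm(t_l)|\le n^{-\alpha}\big(M'\min(k,m)^\alpha+o(1)\big)\le\omega(\min(k,m)/n)$$
for large $n$. If $M=0$, the difference is at most $Cb_n^\beta(h/b_n)^{\beta\wedge1}$, where $h=\min(b_n,|t_j-t_l|)$. This is at most $\omega(h)$ for large $n$, by (4) when $\beta\le1$ and by $\omega(h)\ge\omega(1)h$ when $\beta>1$.

The function $\min_j\{\eta^\pm(t_j)+\omega(|t-t_j|)\}$, truncated at $\max_j\eta^\pm(t_j)$, extends $\eta^\pm$ to $[0,1]$ with modulus $\omega$. Together with $\theta^\pm$ it defines a pair with $p_i=\pi_i+O(n^{-\alpha})$, and this pair lies in $\mathcal F_n$. Let $\mathsf P_n^\pm$ be the mixtures over $f^\pm$.

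We now work under the law $\mathsf P_0$ with $p_i\equiv\pi_i$, so that $\xi_j^{(i)}=Y_j^{(i)}-\pi_i$. Given $f^\pm$, the likelihood ratio of $Y_j^{(i)}$ is $1+w_j^{(i)}\xi_j^{(i)}$, where $w_j^{(i)}=(p_i^\pm(t_j)-\pi_i)/v_i$. By Taylor's formula,
$$w_j^{(i)}=N^{-1/4}f_j^\pm+N^{-1/2}\Big[c_j^\pm+(\tfrac12-\pi_i)(f_j^\pm)^2\pm\frac{g_j}{2\theta_0}\mathbf 1_{\{i=1\}}\Big]+O(N^{-3/4}).$$
Multiply over a block and average over $f^\pm$. The likelihood ratio of the block becomes $1+N^{-1/2}Z_\nu^\pm+O(N^{-3/4})$, where
$$Z_\nu^\pm=\sum_j\Big[\frac{y_j^\pm}B\zeta_j+\Gamma_{jj}^\pm\xi_j^{(1)}\xi_j^{(2)}+\sum_{l>j}\Gamma_{jl}^\pm\xi_j\xi_l\Big]$$
and $j,l$ run over the block.

Only $O(N)$ blocks contribute. The remainders are independent and have mean zero under $\mathsf P_0$, so their sum is $O_P(N^{-1/4})$. Hence the full likelihood ratios satisfy
$$\log\mathcal L_n^\pm=N^{-1/2}\sum_\nu Z_\nu^\pm-\frac1{2N}\sum_\nu\mathsf E_0(Z_\nu^\pm)^2+o_P(1).$$
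The variables $\zeta_j$, $\xi_j^{(1)}\xi_j^{(2)}$ and $\xi_j\xi_l$ $(j<l)$ are orthogonal, with variances $B$, $v_1v_2$ and $v^2$. So the variance of $N^{-1/2}\sum_\nu(Z_\nu^+-Z_\nu^-)$ is exactly the normalized sum in (7).

The pairs $(Z_\nu^+,Z_\nu^-)$ are independent and bounded. Every subsequence therefore has a further subsequence along which $\mathcal L_n^\pm$ converge jointly in law to $\exp(Z^\pm-\frac12\operatorname{Var}Z^\pm)$. Here $(Z^+,Z^-)$ is centred normal and $d_0^2:=\operatorname{Var}(Z^+-Z^-)<d^2$. The minimum of the two limits has expectation $2\Phi(-d_0/2)$. Since
$$\mathsf P_n^-(E_n)+\mathsf P_n^+(E_n^c)\ge\mathsf E_0\min(\mathcal L_n^+,\mathcal L_n^-),$$
Fatou's lemma completes the proof. ∎

**Theorem 2.** *Assume (4) and let $K\in H_r(\tau)$. Consider all estimates $T_n$ and numbers $\sigma>0$ such that*
$$\sqrt N(T_n-\theta(x))-\mu_n\xrightarrow{d}\mathcal N(0,\sigma^2)$$
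*along every sequence of pairs from $\mathcal F_n$. The least possible value of $\sigma^2$ is*
$$B\int K^2\quad\text{if } M=0,\qquad\qquad (B+G)\int K^2\quad\text{if } 0<M\le\infty .$$
*It is attained by $\hat\theta_n(x)$, with slowly growing $m$ in the first case and $m=1$ in the second. In particular, for $\pi_1\ne\pi_2$ the variance $B\int K^2$ is attainable if and only if $\omega(h)=o(h^{\beta/(4\beta+2)})$.*

**Proof.** If $M=0$, then uniformly on $\mathcal F_n$
$$\rho_n\le C\sqrt N\omega^2(m/n)\le Cm^2(n^\alpha\omega(1/n))^2,$$
and this tends to zero if $m$ grows slowly enough. If $m=1$, then $\rho_n=0$. So attainment follows from Lemma 1.

Conversely, under the mixtures of Lemma 3 the variable $\sqrt N(T_n-\theta_0)$ converges to $\mathcal N(\pm\frac12\int Kg,\sigma^2)$. Taking $E_n=\{T_n>\theta_0\}$, we obtain
$$\int Kg\le\sigma\Big(\int J_M(g)\Big)^{1/2}.$$
Let $g=\epsilon\phi$, where $\phi$ is smooth with compact support and $\epsilon>0$ is small. Then $g\in\Sigma(\beta,2L)$. We have $J_M(g)=g^2/B$ if $M=0$, and by (5) $J_M(g)=g^2/(B+G)$ if $M>0$. Cancel $\epsilon$ and let $\phi\to K$ in $L^2$. ∎

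At the critical order, accuracy can be gained by allowing an additional bias. We do this by correcting the estimate with lagged differences of the observations, as in difference-based variance estimation (see [12]). For $M<\infty$ and a finitely supported sequence $a=(a_k)_{k\ge1}$, put
$$W(y,a)=By^2+G\Big(y-\sum_k a_k\Big)^2+\frac{\kappa^2}{v^2}\sum_k a_k^2,\qquad \Omega(a)=\max_{U\in M^2\mathcal U}\kappa\sum_k a_kU_k .$$

**Lemma 4.** *Let $M<\infty$, $K\in H_r(\tau)$ and $\epsilon>0$. Let $a(u)$ be a step function, zero outside $[-\tau,\tau]$, whose values are finitely supported sequences. There are estimates $T_n$, a number $\sigma>0$ with $\sigma^2\le\int W(K,a)\,du+\epsilon$, and a closed interval of length $\int\Omega(a)\,du$ with the following property. Along every sequence from $\mathcal F_n$,*
$$\sqrt N(T_n-\theta(x))-\mu_n+\mu_n'\xrightarrow{d}\mathcal N(0,\sigma^2),$$
*where $\mu_n'$ is a bounded nonrandom sequence whose limit points lie in that interval.*

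**Proof.** Take $q$ so large that $a_k\equiv0$ for $k>q$. Write $A_j=\sum_ka_k(u_j)$, $Y_j=Y_j^{(1)}+Y_j^{(2)}$ and $\nabla_kY_j=Y_{j+k}-Y_j$. Let $T_n=\hat\theta_n(x)-C_n$, where $m=1$ and
$$C_n=\frac\kappa{2N}\sum_j\sum_{k=1}^q\Big[\frac{A_j}q\,\frac{\nabla_kY_j^{(1)}\nabla_kY_j^{(2)}}{v_1v_2}+\Big(a_k(u_j)-\frac{A_j}q\Big)\frac{(\nabla_kY_j)^2}{v^2}\Big].$$
Substitute $Y_j^{(i)}=p_i(t_j)+\xi_j^{(i)}$. Since $\alpha<\beta\wedge1$, uniformly in the window
$$\nabla_kp_i(t_j)=v_i\nabla_k\eta(t_j)+o(n^{-\alpha})=O(n^{-\alpha}).$$
Hence the part of $\sqrt NC_n$ which is linear in $\xi$ is $o_P(1)$. The part which does not contain $\xi$ is $\mu_n'+o(1)$, where
$$\mu_n'=\frac\kappa{2N}\sum_j\sum_ka_k(u_j)\big(n^\alpha\nabla_k\eta(t_j)\big)^2=O(1).$$

Consider one interval of constancy of $a$ in $[-\tau,\tau]$, and choose $j$ uniformly among its indices. The laws of $(n^\alpha[\eta(t_j+i/n)-\eta(t_j)])_{i\in\mathbb Z}$ are tight, where $\eta$ is continued by constants outside $[0,1]$. Every weak limit has stationary increments and, by (4), Hölder constant at most $M$. So the limit points of the vector of averages of $\frac12(n^\alpha\nabla_k\eta(t_j))^2$, $k\ge1$, belong to $M^2\mathcal D$. The range of $\kappa\sum a_kD_k$ on $M^2\mathcal D$ has length $\Omega(a)$. Summing over the intervals of constancy proves the assertion about $\mu_n'$.

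In the quadratic part, a shift of $j$ by at most $q$ changes the weights at only $O(1)$ indices. The squares $\xi_j^2$ thus cancel up to $O(1)$ terms, because $\sum_{k\le q}(a_k(u_j)-A_j/q)=0$. Together with (2), this shows that the variable in the lemma equals $N^{-1/2}\sum_jX_j+o_P(1)$, where
$$X_j=K(u_j)\zeta_j+\kappa(K(u_j)-A_j)\frac{\xi_j^{(1)}\xi_j^{(2)}}{v_1v_2}+\kappa\sum_{k\le q}a_k(u_j)\frac{\xi_j\xi_{j+k}}{v^2}+\frac{\kappa A_j}q\sum_{k\le q}\psi_{jk},$$
$$\psi_{jk}=\frac{\xi_j^{(1)}\xi_{j+k}^{(2)}+\xi_{j+k}^{(1)}\xi_j^{(2)}}{2v_1v_2}-\frac{\xi_j\xi_{j+k}}{v^2}.$$

The $X_j$ are centred and uncorrelated. In the limit, $\psi_{jk}$ is orthogonal to $\xi_j\xi_{j+k}$, so all terms of $X_j$ are orthogonal. Thus $N^{-1}\sum\operatorname{Var}X_j$ tends to a positive number $\sigma^2=\int W(K,a)\,du+O(1/q)$, which does not depend on the sequence from $\mathcal F_n$.

For an array of $O(N)$ uniformly bounded, centred, $q$-dependent variables with $q$ fixed and $N^{-1}\operatorname{Var}\sum X_j\to\sigma^2>0$, the sum $N^{-1/2}\sum X_j$ converges to $\mathcal N(0,\sigma^2)$ [13]. It remains to take $q$ large. ∎

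Fix $\gamma\in(0,\frac12)$ and put $z=\Phi^{-1}(1-\gamma)$. Call a number $\ell\ge0$ *attainable* if there are statistics $\underline\theta_n$ such that
$$\limsup_n\sup_{\mathcal F_n}\mathsf P\{\theta(x)<\underline\theta_n\}\le\gamma,\qquad \limsup_n\sup_{\mathcal F_n}\mathsf P\{\theta(x)>\underline\theta_n+\ell n^{-\beta/(2\beta+1)}\}\le\gamma .$$
No restriction is placed on the form or on the limit law of these statistics.

**Theorem 3.** *Assume (4). For every $M\in[0,\infty]$, the infimum of the attainable numbers is*
$$\Lambda(M)=\sup\Big\{g(0):\ g\in\Sigma(\beta,2L)\text{ on }\mathbb R,\ \int J_M(g(u))\,du\le4z^2\Big\}. \tag{8}$$
*With $C_\beta=\sup\{g(0):g\in\Sigma(\beta,1),\ \int g^2\le1\}$, the extreme values are*
$$\Lambda(0)=2C_\beta L^{\frac1{2\beta+1}}(z^2B)^{\frac\beta{2\beta+1}},\qquad \Lambda(\infty)=\Big(1+\frac{(\pi_1-\pi_2)^2}{v_1+v_2}\Big)^{\frac\beta{2\beta+1}}\Lambda(0). \tag{9}$$
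*The function $\Lambda$ is continuous, nondecreasing and concave in $M^2$, and it equals $\Lambda(\infty)$ for $M^2\ge4|\kappa_1|\Lambda(\infty)$. If $\pi_1\ne\pi_2$, then $\Lambda(M)>\Lambda(0)$ for every $M>0$.*

**Proof.** Write $J=J_M$. By (5), the constraint in (8) bounds $\int g^2$. On each unit interval $g$ differs by at most $2L$ from a polynomial of degree at most $r$. Hence admissible functions and their first $r$ derivatives are uniformly bounded, and these functions form a compact set for locally uniform convergence. The same holds if $\mathbb R$ is replaced by $[-\tau,\tau]$, $\tau\ge1$. Denote the corresponding maximum by $\Lambda_\tau$. Compactness and Fatou's lemma give $\limsup_{\tau\to\infty}\Lambda_\tau\le\Lambda(M)$.

*Lower bound.* Let $\ell<\Lambda(M)$, and take an admissible $g$ with $g(0)>\ell$. Replace it by $(1-\epsilon)g(u)\chi(u/T)$, where $\chi$ is smooth with compact support, $0\le\chi\le1$ and $\chi(0)=1$. For small $\epsilon$ and large $T$, Leibniz' formula shows that the new function $g$ lies in $\Sigma(\beta,2L)$. It satisfies $g(0)>\ell$ and, by convexity, $\int J(g)<4z^2$.

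An interval of length $\ell N^{-1/2}$ cannot contain both $\theta^-(x)$ and $\theta^+(x)$. Apply Lemma 3 with $d<2z$ and $E_n=\{\theta^-(x)<\underline\theta_n\}$. The two maximal error probabilities then have a sum whose lower limit is at least $2\Phi(-d/2)>2\gamma$. So $\ell$ is not attainable.

*The dual problem.* Put $J^*(y)=\sup_s\{2ys-J(s)\}$. This function is finite and convex, and hence continuous. For $M<\infty$ and $\kappa\ne0$ we claim that
$$\inf_a\{W(y,a)+2\Omega(a)\}\le J^*(y). \tag{10}$$
On $\mathbb R\times M^2\mathcal U$ consider
$$\Psi_q(\delta_0,U)=By^2+2\kappa y\delta_0-v_1v_2\delta_0^2-v^2\sum_{k\le q}(\delta_0-U_k)^2 .$$
Maximizing first in $s$, we find $J^*(y)=\sup\Psi_\infty$. The functions $\Psi_q$ decrease in $q$ and have compact upper level sets. Therefore $\max\Psi_q\downarrow J^*(y)$.

At a maximum point of $\Psi_q$, put $a_k=v^2(\delta_0-U_k)/\kappa$ for $k\le q$, and $a_k=0$ for $k>q$. The first-order conditions in $\delta_0$ and in $U$ are
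$$\kappa\Big(y-\sum_k a_k\Big)=v_1v_2\delta_0,\qquad \kappa\sum_k a_kU_k=\Omega(a).$$
Substitution gives $\max\Psi_q=W(y,a)+2\Omega(a)$, and (10) follows.

If $M=\infty$ or $\kappa=0$, then $J^*(y)=(B+G)y^2=W(y,0)$. In these cases we take $a=0$ and $\Omega(0)=0$ below, and use Lemma 1 with $m=1$ and $\mu_n'=0$ in place of Lemma 4.

*Upper bound.* Let $g_*$ attain $\Lambda_\tau$. Integrals are now over $[-\tau,\tau]$. The function $g=0$ satisfies the constraint strictly. So there is a multiplier $\lambda\ge0$ such that $g_*$ maximizes $g(0)-\lambda\int J(g)$ over $\Sigma(\beta,2L)$. Constant functions show that $\lambda>0$, and hence $\int J(g_*)=4z^2$.

Put $y=J'(g_*)/2$ and $K=2\lambda y$ on $[-\tau,\tau]$, and $K=0$ elsewhere. The optimality condition is
$$g(0)-\int Kg\le\Lambda_\tau-\int Kg_*\qquad\text{for all } g\in\Sigma(\beta,2L).$$
Applied to polynomials of degree at most $r$, it gives $K\in H_r(\tau)$. Applied to $g(u)=\pm2\sqrt N\theta(x+b_nu)$, it gives
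$$2|\mu_n|\le\Lambda_\tau-\int Kg_* . \tag{11}$$
Since $2yg_*=J^*(y)+J(g_*)$, we also have
$$\int Kg_*=\lambda\int J^*(y)+4\lambda z^2. \tag{12}$$

By (10) and the continuity of $y(u)$, there is a step function $a(u)$ with
$$\int[W(y,a)+2\Omega(a)]\le\int J^*(y)+\epsilon .$$
Apply Lemma 4 to $K$ and $2\lambda a$, so that $\sigma^2\le4\lambda^2(\int W(y,a)+\epsilon)$. By (11), the limit points of $\mu_n-\mu_n'$ lie in a fixed interval $[\mu_-,\mu_+]$ of length $\Lambda_\tau-\int Kg_*+2\lambda\int\Omega(a)$. Thus the interval
$$\big[\,T_n-N^{-1/2}(\mu_++z\sigma),\ \ T_n-N^{-1/2}(\mu_--z\sigma)\,\big]$$
has both error probabilities at most $\gamma+o(1)$, uniformly on $\mathcal F_n$. From $2z\sigma\le\sigma^2/(4\lambda)+4\lambda z^2$ and (12), its normalized length satisfies
$$\mu_+-\mu_-+2z\sigma\le\Lambda_\tau-\int Kg_*+\lambda\int[W(y,a)+2\Omega(a)]+\lambda\epsilon+4\lambda z^2\le\Lambda_\tau+2\lambda\epsilon .$$
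Letting $\epsilon\to0$ and then $\tau\to\infty$ proves (8).

*Properties of $\Lambda$.* The functions $J_0$ and $J_\infty$ are quadratic, so (9) follows by rescaling $g$ and its argument. Monotonicity follows from that of $J_M$.

The set $\{(M^2,U):U\in M^2\mathcal U\}$ is convex. Hence $J_M(s)$ is jointly convex in $(M^2,s)$, and $\Lambda$ is concave in $M^2$. In particular, $\Lambda$ is continuous for $M>0$.

Next let $M\downarrow0$ and $s_M\to s$. Admissible sequences satisfy $|\delta_0-\delta_k|\le M^2k^{2\alpha}$, so boundedness of $Q(s_M,\delta)$ forces $\delta_0\to0$. Thus $\liminf J_M(s_M)\ge J_0(s)$. Compactness and Fatou's lemma now give continuity at $M=0$.

By translation and change of sign, every $g$ admissible for $M=\infty$ satisfies $|g|\le\Lambda(\infty)$. By (5), it is then admissible for every $M$ with $M^2\ge4|\kappa_1|\Lambda(\infty)$, so $\Lambda(M)=\Lambda(\infty)$ for these $M$. Finally, if $\pi_1\ne\pi_2$, then $\Lambda(\infty)>\Lambda(0)$, and concavity gives $\Lambda(M)>\Lambda(0)$ for all $M>0$. ∎

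**REFERENCES**

1. Babilua P., Nadaraya E. et al. (2017) On the estimation of the odds-ratio based on kernel estimates of the regression function. *Bull. Georg. Natl. Acad. Sci.*, 11, 3.
2. Chen Z., Shi N., Gao W. (2011) Nonparametric estimation of the log odds ratio for sparse data by kernel smoothing. *Statist. Probab. Lett.*, 81: 1802–1807.
3. Hui F. K. C., Geenens G. A nonparametric measure of local association for two-way contingency tables. arXiv:1211.3460.
4. Ge J., Díaz I. Orthogonal machine learning for conditional odds and risk ratios. arXiv:2604.10412.
5. Kennedy E. H., Balakrishnan S., Robins J. M., Wasserman L. Minimax rates for heterogeneous causal effect estimation. arXiv:2203.00837.
6. Gao Z., Han Y. Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471.
7. Lindsay B. G. (1983) Efficiency of the conditional score in a mixture setting. *Ann. Statist.*, 11: 486–497.
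8. He E., Yan Z. How much is lost by conditioning on the number of events? arXiv:2612.40759.
9. Mantel N., Haenszel W. (1959) Statistical aspects of the analysis of data from retrospective studies of disease. *J. Nat. Cancer Inst.*, 22: 719–748.
10. Breslow N. (1981) Odds ratio estimators when the data are sparse. *Biometrika*, 68: 73–84.
11. Tan Z. Analysis of odds, probability, and hazard ratios: from 2 by 2 tables to two-sample survival data. arXiv:1911.10682.
12. Wang L., Brown L. D., Cai T. T., Levine M. (2008) Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 36: 646–664.
13. Berk K. N. (1973) A central limit theorem for $m$-dependent random variables with unbounded $m$. *Ann. Probab.*, 1: 352–354.
14. Donoho D. L. (1994) Statistical estimation and optimal recovery. *Ann. Statist.*, 22: 238–270.
15. Armstrong T. B., Kolesár M. Optimal inference in a class of regression models. arXiv:1511.06028.

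*Note on the method.* In the proof of Theorem 3, the passage from a hardest pair of hypotheses to an optimal kernel and confidence bound follows the method developed for Gaussian models in [14, 15]. The function $J_M$ and Lemmas 2–4 carry that method over to the present problem.
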